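# Period-independent guarantees for nonlinear tracking MPC with changing target signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear tracking model predictive control (MPC) with an artificial reference of period $T$ when the target signal is revised at every time step. We assume smooth data, quadratic reference generic terminal ingredients and a stable inverse of the output map. We first show that convexity of the reachable outputs is unnecessary for targets within a fixed peak distance of a trajectory that satisfies a uniform Mangasarian–Fromovitz condition. The optimal reachable trajectory is then unique, and its peak error is within a constant factor of the smallest possible one, $D$. For such targets the unmodified scheme is locally input-to-state stable, with gain $O(d+\sqrt{dD})$ for revisions of size $d$. If the reachable outputs are convex and every reachable trajectory satisfies the condition, the bound holds for all bounded targets, all revisions and all feasible initial states. No radius, rate or gain depends on $T$. When the convex case applies to all periods, the scheme follows the optimal reachable trajectory of any bounded nonperiodic target up to $O(T^{-1/2})$. A scalar example shows that neither square root can be improved.

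## 1 Introduction

A tracking MPC scheme with an artificial reference optimizes two things at once: a short input sequence, and a feasible periodic trajectory that stands in for the target signal. The target enters only the cost, so the constraints are met however the target behaves.

*Motivation:* Köhler, Müller and Allgöwer [1] developed such a scheme for nonlinear systems. They prove exponential stability of the optimal reachable trajectory if the target is $T$-periodic and never revised, and if the set of reachable $T$-periodic outputs is convex. However, the applications they single out as hardest [1, Sec. 3.4] have $T$ in the thousands and a target that changes as fast as the plant. There the theory guarantees feasibility only. Nonperiodic targets are left open in [1], the constants in its proof deteriorate with $T$, and convexity fails for very simple nonlinear systems (Sec. 4.1).

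A standard perturbation argument does not close this gap. Revising every entry of the target by $\varepsilon$ is a perturbation of Euclidean size $\varepsilon\sqrt T$. Likewise, a target that is slightly infeasible at every time is far from the reachable set in the norm that is being minimized. We ask what remains true as $T\to\infty$.

*Related work:* Artificial references were introduced for setpoints in [5] and extended to periodic targets and nonlinear systems in [6,7,1]; see the survey [3]. Convexity has been relaxed for setpoints in [8,9]. Unreachable time-varying references are treated in [4,11] with tools from economic MPC, and regret bounds for changing steady-state objectives are given in [12]. These works do not bound the effect of revising a long periodic target.

For fixed $T$, uniqueness of the projection onto a regular nonconvex set near that set is classical [16]. The neighborhood is Euclidean, so even a uniform Euclidean radius only covers peak distances of order $T^{-1/2}$. The closest horizon-independent results are the exponential sensitivity bounds of [13,14], applied to MPC in [15]. They require the active constraint gradients to be linearly independent uniformly in the horizon. This can fail when a trajectory stays on the constraints for a long time, as it does for many unreachable targets. Proposition 11 below shows that the Lipschitz conclusion can then fail too.

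*Contribution:* We assume smooth data, the quadratic terminal ingredients of [1,2], and a stable inverse. We consider two cases, made precise in Definition 3.

- In the *nearly reachable* case, the target is within a fixed peak distance of a regular trajectory, meaning one that can be moved uniformly away from the constraints to first order. No convexity is assumed.
- In the *convex* case, the reachable outputs are convex, all reachable trajectories are regular, and the target is any signal obeying a fixed bound.

With constants independent of $T$, we prove the following.

1. The optimal reachable trajectory is unique. Its peak error is at most a constant times the smallest possible peak error $D$. A revision of size $d$ moves its current point by $O(d+\sqrt{dD})$ (Theorem 7).
2. The scheme of [1], with any fixed prediction horizon, is exponentially input-to-state stable with the same gain. In the convex case this is global. In the nearly reachable case it holds for small initial errors and revisions (Theorem 9).
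3. Nonperiodic targets are followed with asymptotic error $O(M^{-1/2})$, relative to their optimal reachable trajectory, if the periodic targets given to the scheme are admissible and correct within $M$ steps of the present. The same local restriction applies without convexity (Corollary 10).
4. Both square roots are unavoidable, already for a scalar linear system (Proposition 11).

The method is to test the optimality conditions with slowly varying weights. It is modeled on Caccioppoli inequalities and on the weighted-norm technique for finite elements [18].

*Outline:* Sec. 2 states the scheme and the assumptions. Sec. 3 contains the analysis. Sec. 4 gives examples and the lower bounds. Sec. 5 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. Sequences of period $T$ are indexed modulo $T$, sums run over one period, and $|j|$ is then the distance from $j$ to the nearest multiple of $T$. For a positive weight $\omega$, let $\langle a,b\rangle_\omega=\sum_j\omega_ja_j^\top b_j$, with norm $\|\cdot\|_\omega$. The subscript is omitted if $\omega\equiv1$. Also $\|a\|_\infty=\max_j|a_j|$ and $(\sigma a)_j=a_{j+1}$.

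The positive constants $C,c$, and those in $O(\cdot)$, may change from line to line. They depend on the system, the controller data and the constants fixed in Sec. 2. They never depend on $T$ or on the particular target.

## 2 Tracking MPC with a periodic artificial reference

Consider $x^+=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, output $h(x,u)$ and a compact constraint set $\mathcal Z$. References $r=(x^r,u^r)$ are confined to
$$\mathcal Z_r=\{r: g(r)\le0\}\subset\operatorname{int}\mathcal Z .$$
The vector-valued functions $f,h,g$ are of class $C^2$ on $\mathbb R^{n+m}$. Neither set has to be convex.

Let $\mathcal R_T$ be the set of $T$-periodic sequences in $\mathcal Z_r$ with $x^r_{j+1}=f(r_j)$. For $r\in\mathcal R_T$ we write $y=h(r)$, and similarly $y',\bar y,y^*$ for $r',\bar r,r^*$. Given a $T$-periodic target $w$, set $J_T(r,w)=\|y-w\|^2$ and
$$V_T(w)=\min_{r\in\mathcal R_T}J_T(r,w),\qquad D(w)=\min_{r\in\mathcal R_T}\|y-w\|_\infty. \tag{1}$$
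An output weighting matrix can be absorbed into $h$ and $w$. A minimizer of $J_T$ is an *optimal reachable trajectory*.

Fix a horizon $N\ge1$ and matrices $Q,R\succ0$. Define
$$\ell(x,u,r)=|x-x^r|_Q^2+|u-u^r|_R^2,\qquad V_f(x,r)=|x-x^r|^2_{P(r)},$$
$$J_N(x,\mathbf u,r)=\sum_{k=0}^{N-1}\ell(\hat x_k,\mathbf u_k,r_k)+V_f(\hat x_N,r_N),$$
where $\hat x_0=x$ and $\hat x_{k+1}=f(\hat x_k,\mathbf u_k)$. At time $t$ the controller receives a $T$-periodic target $w^t$, whose entry $j$ refers to time $t+j$. With $x=x_t$ and $w=w^t$ it solves
$$\min_{\mathbf u,\ r\in\mathcal R_T}J_N(x,\mathbf u,r)+J_T(r,w)\quad\text{s.t.}\quad(\hat x_k,\mathbf u_k)\in\mathcal Z\ \ (k<N),\quad V_f(\hat x_N,r_N)\le\alpha, \tag{2}$$
and applies $u_t=\mathbf u_0$ from any global minimizer. This is the scheme of [1, Sec. 3.1].

**Assumption 1 (terminal ingredients).** The matrix function $P$ is positive definite and $C^2$ on $\mathbb R^{n+m}$, and $\alpha>0$. There is a continuous gain $K(r)$ such that the following holds for all $r,r^+\in\mathcal Z_r$ with $x^{r+}=f(r)$. With $A_K(r)=\partial_xf(r)+\partial_uf(r)K(r)$,
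$$A_K(r)^\top P(r^+)A_K(r)\preceq P(r)-Q. \tag{3}$$
Moreover, if $V_f(x,r)\le\alpha$ and $u=u^r+K(r)(x-x^r)$, then $(x,u)\in\mathcal Z$ and
$$V_f(f(x,u),r^+)\le V_f(x,r)-\ell(x,u,r).$$

These are the reference generic ingredients of [2], with a smooth parametrization. We use three standard consequences.

- **(T1)** If $|x-x^r_0|$ is below a fixed constant, the terminal controller gives a feasible pair $(\mathbf u,r)$ with $J_N\le c_u|x-x_0^r|^2$.
- **(T2)** If $J_N(x,\mathbf u,r)$ is below a fixed constant, the constraints involving $\mathcal Z$ and $\alpha$ hold strictly.
- **(T3)** Let $(\mathbf u,r)$ be feasible at $x$. Shifting $\mathbf u$ and appending the terminal controller gives a feasible pair $(\mathbf u^+,\sigma r)$ at $f(x,\mathbf u_0)$. Its cost $J_N$ is smaller by at least $|x-x_0^r|_Q^2$, and its terminal cost is at most $(1-c)\alpha$.

By (T3), Problem (2) is recursively feasible for arbitrary targets.

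For any periodic sequence $r$, not necessarily a trajectory, let
$$\Gamma(r)_j=\big(x^r_{j+1}-f(r_j),\ h(r_j)\big).$$

**Assumption 2 (stable inverse).** There are a bounded open set $\mathcal N\supset\mathcal Z_r$ and a constant $c_\Gamma$ such that
$$\|r-r'\|\le c_\Gamma\|\Gamma(r)-\Gamma(r')\|$$
for all $T$ and all $T$-periodic sequences $r,r'$ in $\mathcal N$.

This is a robust and period-independent form of the Lipschitz inverse assumed in [1].

We call $r\in\mathcal R_T$ *$\beta$-regular* if there is a $T$-periodic sequence $v=(v^x,v^u)$ with
$$\|v\|_\infty\le\beta,\qquad v^x_{j+1}=Df(r_j)v_j,\qquad g(r_j)+Dg(r_j)v_j\le-1/\beta, \tag{4}$$
where the last inequality is componentwise. This is a uniform Mangasarian–Fromovitz condition. It allows any number of constraints to be active for any length of time.

Fix $\beta\ge1$ and a bound $\bar w>0$. The radius $\rho>0$ below is supplied by Theorem 7.

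**Definition 3.** A $T$-periodic target with $\|w\|_\infty\le\bar w$ is *admissible* in either of the following cases.

- **(N)** $\|w-h(r)\|_\infty\le\rho$ for some $\beta$-regular $r\in\mathcal R_T$.
- **(C)** The set $h(\mathcal R_T)$ is nonempty and convex, and every $r\in\mathcal R_T$ is $\beta$-regular.

All admissible targets satisfy $D(w)\le\bar D:=\bar w+\max_{\mathcal Z_r}|h|$. We measure revisions in the Bebutov metric
$$d(w,w')=\sup_j\min\{|w_j-w_j'|,\ 1/|j|\},\qquad 1/0:=\infty .$$
Thus $d(w,w')\le\|w-w'\|_\infty$. A revision of any amplitude that is at least $M$ steps from the present has size at most $1/M$.

## 3 Tracking of changing target signals

### 3.1 Weighted estimates

A positive periodic weight is *$\theta$-slow* if neighboring values differ by a factor of at most $1+\theta$.

**Lemma 4.** *Let Assumption 2 hold. There is $\theta_0\in(0,1]$ such that every $\theta_0$-slow weight satisfies*
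$$\|r-r'\|_\omega\le C\|\Gamma(r)-\Gamma(r')\|_\omega,\qquad\|v\|_\omega\le C\|D\Gamma(r)v\|_\omega \tag{5}$$
*for all periodic $r,r'$ in $\mathcal N$ and all periodic $v$. In particular, $\|r-r'\|_\infty\le C\|y-y'\|_\infty$ on $\mathcal R_T$.*

**Proof.** Let $\delta=r'-r$. For an index set $I$, apply Assumption 2 to $r$ and the sequence that equals $r'$ on $I$ and $r$ elsewhere. This gives
$$\sum_{j\in I}|\delta_j|^2\le c_\Gamma^2\sum_{j\in I}|\Gamma(r')_j-\Gamma(r)_j|^2+C\sum_{j\in\partial I}\big(|\delta_j|^2+|\delta_{j+1}|^2\big),$$
where $j\in\partial I$ means that exactly one of $j,j+1$ lies in $I$. Take $I=\{j:\omega_j>\tau\}$ and integrate over $\tau>0$. The last sum becomes
$$\sum_j|\omega_{j+1}-\omega_j|\big(|\delta_j|^2+|\delta_{j+1}|^2\big)\le2\theta_0\|\delta\|_\omega^2,$$
which is absorbed for small $\theta_0$. This proves the first inequality, and differentiating it gives the second. The weights $(1+\theta_0)^{-|j-i|}$ give the bound in the maximum norm. ∎

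We call a triple $(r,w,p)$ *stationary* if $r\in\mathcal R_T$ is $2\beta$-regular and there are multipliers $\lambda_j$ and $\nu_j\ge0$, with $\nu_j^\top g(r_j)=0$, such that
$$\sum_j\Big[(y_j-w_j)^\top Dh(r_j)v_j+p_j^\top v_j+\lambda_j^\top\big(Df(r_j)v_j-v^x_{j+1}\big)+\nu_j^\top Dg(r_j)v_j\Big]=0 \tag{6}$$
for all periodic $v$. Here $w$ need not be admissible. The term $p$ will account for the cost $J_N$.

The next lemma is a localized version of the multiplier bound in [17].

**Lemma 5.** *Let Assumptions 1 and 2 hold. There are $\delta_0,\theta_1>0$ with the following properties.*

*(a) If $r,\tilde r\in\mathcal R_T$, $\tilde r$ is $\beta$-regular and $\|y-\tilde y\|_\infty\le\delta_0$, then $r$ is $2\beta$-regular.*

*(b) If a $2\beta$-regular $r$ locally minimizes $J_T(\cdot,w)+\Phi$ over $\mathcal R_T$, with $\Phi\in C^1$, then $(r,w,\tfrac12\nabla\Phi(r))$ is stationary.*

*(c) The multipliers of a stationary triple satisfy*
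$$|\lambda_i|+|\nu_i|\le C\sum_j(1+\theta_1)^{-|j-i|}\big(|y_j-w_j|+|p_j|\big). \tag{7}$$

**Proof.** By (3), $A_K(r_j)$ maps the norm $|\cdot|_{P(r_j)}$ to $|\cdot|_{P(r_{j+1})}$ with gain at most some fixed $a<1$. Hence, for every periodic $\zeta$, the equation $\xi_{j+1}=A_K(r_j)\xi_j+\zeta_j$ has a periodic solution with $\|\xi\|_\infty\le C\|\zeta\|_\infty$.

(a) Lemma 4 gives $\|r-\tilde r\|_\infty\le C\delta_0$. The direction (4) of $\tilde r$ therefore violates the linearized dynamics along $r$ by $O(\delta_0)$. Adding a correction $(\xi_j,K(r_j)\xi_j)$ of size $O(\delta_0)$ removes the violation. For small $\delta_0$, condition (4) holds with $2\beta$.

(b) The periodic solvability above shows that the linearized dynamic constraints are surjective. Together with (4), this is the Mangasarian–Fromovitz qualification, under which local minimizers satisfy the Karush–Kuhn–Tucker conditions [19]. These conditions are (6).

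(c) Put $b_j=Dh(r_j)^\top(y_j-w_j)+p_j$. Test (6) with $v$ supported at $j$ and $v_j^u=K(r_j)v_j^x$. This yields
$$\lambda_{j-1}=A_K(r_j)^\top\lambda_j+O(|b_j|+|\nu_j|).$$
So the dual norms $l_j=|\lambda_j|_{P(r_{j+1})^{-1}}$ satisfy $l_{j-1}\le al_j+C(|b_j|+|\nu_j|)$. If $\omega$ is $\theta$-slow and $a(1+\theta)\le(1+a)/2$, summation gives
$$\sum_j\omega_j|\lambda_j|\le C\sum_j\omega_j(|b_j|+|\nu_j|).$$

Next, test (6) with $\omega_jv_j$, where $v$ is the direction from (4). Complementarity gives $\nu_j^\top Dg(r_j)v_j\le-|\nu_j|/(2\beta)$. The term with $\lambda_j$ reduces to $(\omega_j-\omega_{j+1})\lambda_j^\top v^x_{j+1}$. Therefore
$$\sum_j\omega_j|\nu_j|\le C\sum_j\omega_j|b_j|+C\theta\sum_j\omega_j|\lambda_j| .$$
Both constants are independent of $\theta$. Fix a small $\theta=\theta_1$, combine the two inequalities, and take $\omega_j=(1+\theta_1)^{-|j-i|}$. ∎

Define $\vartheta>0$ by $(1+\vartheta)^4=1+\theta_0$. The following comparison is the main tool.

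**Lemma 6.** *Let Assumptions 1 and 2 hold. There is $\Lambda_0\in(0,\delta_0/3]$ with the following property. Let $s$ be a $\vartheta$-slow weight and put $\omega=s^2$. Let $(r,w,p)$ be stationary, with $\|p\|\le\Lambda_0$ and $s=1$ on the support of $p$. Suppose that $h(\mathcal R_T)$ is convex or that $\|y-w\|_\infty\le\Lambda_0$. Set*
$$E=\sum_j|s_{j+1}-s_j|^2|\lambda_j|^2 .$$

*(a) If $p=0$, then every $r'\in\mathcal R_T$ satisfies*
$$\|y'-w\|_\omega^2\ge\|y-w\|_\omega^2+\tfrac12\|y'-y\|_\omega^2-CE. \tag{8}$$

*(b) If $(r',w',p')$ is a second triple with these properties, then*
$$c\|r-r'\|_\omega^2+\langle p-p',r-r'\rangle\le\langle w-w',y-y'\rangle_\omega+C(E+E'). \tag{9}$$

**Proof.** Let $r'\in\mathcal R_T$ and $\delta=r'-r$. By Lemma 4 and Lipschitz continuity of $h$, the quantities $\|\delta\|_\omega$ and $\|y'-y\|_\omega$ are comparable. We claim that
$$0\le\langle y-w,y'-y\rangle_\omega+\langle p,\delta\rangle+C\Lambda_0\|\delta\|_\omega^2+C\sqrt E\,\|\delta\|_\omega, \tag{10}$$
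with $C$ independent of $\Lambda_0$.

We test (6) with $\omega_jv_j$ for a suitable $v$. The terms with $\lambda$ become
$$\sum_j\omega_j\lambda_j^\top\big(Df(r_j)v_j-v^x_{j+1}\big)+\sum_j(\omega_j-\omega_{j+1})\lambda_j^\top v^x_{j+1}.$$
Since $|\omega_j-\omega_{j+1}|\le3s_{j+1}|s_j-s_{j+1}|$, the second sum is at most $3\sqrt E\|v\|_\omega$.

**Case 1:** $\|y-w\|_\infty\le\Lambda_0$. Take $v=\delta$. Taylor expansion gives
$$Dh(r_j)\delta_j=y'_j-y_j+O(|\delta_j|^2),\qquad Df(r_j)\delta_j-\delta^x_{j+1}=O(|\delta_j|^2).$$
Because $\nu_j^\top g(r'_j)\le0=\nu_j^\top g(r_j)$, it also gives $\nu_j^\top Dg(r_j)\delta_j\le C|\nu_j||\delta_j|^2$. By (7), all multipliers are $O(\Lambda_0)$. This proves (10).

**Case 2:** $h(\mathcal R_T)$ is convex. For $\tau\in(0,1]$, let $r^\tau\in\mathcal R_T$ have output $y+\tau(y'-y)$. By Assumption 2, $(r^\tau-r)/\tau$ has a limit point $v$ as $\tau\downarrow0$. It satisfies
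$$D\Gamma(r)v=\Gamma(r')-\Gamma(r)=(0,y'-y),\qquad\nu_j^\top Dg(r_j)v_j\le0 .$$
Thus $\|v\|_\omega\le C\|\delta\|_\omega$ by (5), and we obtain (10) with $\langle p,v\rangle$ in place of $\langle p,\delta\rangle$.

The $j$th entry of $D\Gamma(r)(\delta-v)$ is $O(|\delta_j|^2)$. Applying (5) with the $\theta_0$-slow weight $\omega^2$ gives
$$|\langle p,v-\delta\rangle|\le\Lambda_0\|v-\delta\|_{\omega^2}\le C\Lambda_0\Big(\sum_j\omega_j^2|\delta_j|^4\Big)^{1/2}\le C\Lambda_0\|\delta\|_\omega^2 .$$
This proves (10) in Case 2.

For (a), expand $\|y'-w\|_\omega^2$ and use (10). For (b), add (10) to the same inequality with the triples exchanged. In both parts, take $\Lambda_0$ small and apply Young's inequality. ∎

We now choose the weights. Let $\varphi(k)=(1+\vartheta)^{-\max\{k,0\}}$. For an integer $L\ge N$, put
$$s_j=\frac1L\sum_{l=L}^{2L-1}\varphi(|j|-l),\qquad\omega^L=s^2 .$$
As an average of $\vartheta$-slow weights, $s$ is $\vartheta$-slow. It equals $1$ for $|j|\le L$ and is nonincreasing in $|j|$. For $|j|\ge2L$ it is at most $\varphi(|j|-2L)/(\vartheta L)$. The sum defining its increments telescopes. Hence
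$$\sum_j\omega^L_j\le CL,\qquad|s_{j+1}-s_j|\le\frac1L,\qquad\sum_j|s_{j+1}-s_j|^2\le\frac2L. \tag{11}$$

Suppose that $\Lambda$ bounds $\|y-w\|_\infty+\|p\|_\infty$ for both triples in Lemma 6(b). Then (7), (9), (11) and Young's inequality give
$$c\|r-r'\|_{\omega^L}^2+\langle p-p',r-r'\rangle\le C\|w-w'\|^2_{\omega^L}+C\Lambda^2/L. \tag{12}$$

If $w,w'$ are bounded by $\bar w$ and $d=d(w,w')$, then
$$\|w-w'\|^2_{\omega^L}\le CLd^2\qquad\text{whenever }2Ld\le1. \tag{13}$$
Indeed, the entries with $|j|<1/d$ differ by at most $d$. The remaining entries have total weight at most $C\varphi(k)^2/L^2$, where $k=1/d-2L\ge0$. This is $O(d^2)$, because $1/(Ld)\le2+k$ and $(2+k)\varphi(k)$ is bounded.

Finally, let $L_0\ge N$ be an integer, $0<d\le1/(2L_0)$ and $0\le D\le\bar D$. The choice $L=\max\{L_0,\lfloor D/(2\bar Dd)\rfloor\}$ satisfies
$$2Ld\le1,\qquad\sqrt L\,d+\frac D{\sqrt L}\le C\sqrt{L_0}\,\big(d+\sqrt{dD}\big). \tag{14}$$

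### 3.2 The optimal reachable trajectory

**Theorem 7.** *Let Assumptions 1 and 2 hold. There are $\rho,C_1,C>0$, independent of $T$, such that the following holds for all admissible $T$-periodic targets $w,w'$.*

*(i) The optimal reachable trajectory $r^*(w)=(x^*(w),u^*(w))$ is unique, and*
$$J_T(r,w)\ge V_T(w)+\tfrac12\|y-y^*(w)\|^2\qquad\text{for all }r\in\mathcal R_T .$$

*(ii) Its peak error satisfies $\|y^*(w)-w\|_\infty\le C_1D(w)$.*

*(iii) With $d=d(w,w')$ and $D=\max\{D(w),D(w')\}$,*
$$|r_0^*(w)-r_0^*(w')|\le C\big(d+\sqrt{dD}\big).$$

**Proof.** **Part I: An a priori bound.** Let $\rho\le\Lambda_0$. Lemma 5(a) and $3\Lambda_0\le\delta_0$ give, in case (N),
$$r\in\mathcal R_T,\ \ \|y-w\|_\infty\le2\Lambda_0\quad\Longrightarrow\quad r\text{ is }2\beta\text{-regular}. \tag{15}$$
Let $\bar r$ attain $D(w)$. In both cases, $(\bar r,\bar y,0)$ is stationary with zero multipliers. Put $w^\tau=\bar y+\tau(w-\bar y)$ for $\tau\in[0,1]$.

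Let $r$ minimize $J_T(\cdot,w^\tau)$, and let $\Lambda=\|y-w^\tau\|_\infty$ be its peak error. In case (N), suppose for now that $\Lambda\le\Lambda_0$. Then $(r,w^\tau,0)$ is stationary by (15) and Lemma 5(b). Apply (12) to the two triples, with the weight centered at each index in turn. This gives
$$\|r-\bar r\|_\infty^2\le C\big(LD(w)^2+\Lambda^2/L\big),$$
and hence
$$\Lambda\le D(w)+C\|r-\bar r\|_\infty\le C\sqrt L\,D(w)+C\Lambda/\sqrt L .$$
Fix $L$ so that the last term is at most $\Lambda/2$. We obtain $\Lambda\le C_1D(w)$ for some $C_1\ge1$, which proves (ii) in case (C). Set $\rho=\Lambda_0/(2C_1)$.

**Part II: Continuation in case (N).** Let $\mathcal S$ be the set of $\tau\in[0,1]$ for which some minimizer of $J_T(\cdot,w^\tau)$ has peak error at most $C_1D(w)$. It contains $0$, and it is closed because $\mathcal R_T$ is compact.

Let $\tau\in\mathcal S$. The corresponding minimizer has peak error at most $\Lambda_0/2$. It is therefore stationary, and it is the only minimizer by (8) with $s\equiv1$ and Assumption 2. By compactness, all minimizers for $\tau'$ near $\tau$ are close to it. Their peak error is then at most $\Lambda_0$, and so at most $C_1D(w)$ by Part I.

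Thus $\mathcal S$ is also open, and $\mathcal S=[0,1]$. This proves (ii). In both cases, (i) now follows from (8) with $s\equiv1$ and Assumption 2.

**Part III: Dependence on the target.** For $d=0$ there is nothing to prove, and for $d>1/(2N)$ the claim follows from compactness. Otherwise, apply (12) with $\Lambda=C_1D$, and then (13) and (14) with $L_0=N$. ∎

The gain in (iii) is not linear in $d$, so an implicit function theorem in the maximum norm is not available. What closes the argument is that the multipliers are proportional to the peak error itself. The error term in Part I can therefore be absorbed.

*Remark.* Without convexity, some restriction on the target is unavoidable. By the Bunt–Motzkin theorem, every closed nonconvex set in Euclidean space admits a point with two nearest points. In the other direction, (8) provides a certificate: any stationary triple $(r,w,0)$ with peak error at most $\Lambda_0$ is globally optimal.

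### 3.3 Closed-loop analysis

For the global result we must adapt a given reference to a new target without moving its first entries.

**Lemma 8.** *Let Assumptions 1 and 2 and case (C) hold. For every $\eta>0$ there are $C_\eta,\varepsilon_\eta>0$, independent of $T$, with the following property. For all admissible $w,w'$ and all $r^0\in\mathcal R_T$, some $\hat r\in\mathcal R_T$ satisfies*
$$\max_{|j|\le N}|\hat r_j-r_j^0|\le\eta,\qquad J_T(\hat r,w')-V_T(w')\le C_\eta .$$
*If $d(w,w')\le\varepsilon_\eta$, it also satisfies*
$$J_T(\hat r,w')-V_T(w')\le J_T(r^0,w)-V_T(w)+\eta. \tag{16}$$

**Proof.** For an integer $M\ge N$, let $\chi$ be the indicator of $\{|j|\le M\}$ and put $\Pi(r)=\|\chi(y-y^0)\|^2$. For $\kappa\ge0$, let $r^\kappa(w)$ attain the minimum in
$$F_\kappa(w)=\min_{r\in\mathcal R_T}\big[J_T(r,w)+\kappa\Pi(r)\big]-V_T(w).$$
This function of $\kappa$ is concave and Lipschitz. It vanishes at $0$ and has supergradient $\Pi(r^\kappa(w))$. Hence
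$$F_\kappa(w)=\int_0^\kappa\Pi(r^k(w))\,dk\le C\kappa M. \tag{17}$$

By Lemma 5(b), $r=r^\kappa(w)$ is stationary for the target $\tilde w=w-\kappa\chi(y-y^0)$, with $p=0$. By (7), $|\lambda_j|$ is at most $C$ plus a sequence of squared norm $O(\kappa^2M)$. So (11) gives $E\le C+C\kappa^2M/L^2$. Comparing with $(r^0,y^0,0)$ in (9), for $L\ge M$, gives
$$\kappa\Pi(r)\le\langle w-y^0,y-y^0\rangle_{\omega^L}+CE\le CL+C\kappa^2M/L^2 .$$
For large $\kappa$, take $L=\lceil\kappa^{2/3}\rceil$ to obtain $\Pi(r)\le CM\kappa^{-1/3}$. Lemma 4 with the weight $(1+\theta_0)^{-|j|}$ then yields
$$\max_{|j|\le N}|r_j-r_j^0|^2\le C\big(M\kappa^{-1/3}+(1+\theta_0)^{-M}\big).$$
Choose first $M$ and then $\kappa$ so that the right side is at most $\eta^2$. These choices do not depend on the target. The trajectory $\hat r=r^\kappa(w')$ has the first two properties, by this estimate and (17).

For $k\le\kappa$, compare $r=r^k(w)$ with $r'=r^k(w')$. Their modified targets satisfy
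$$\langle\tilde w-\tilde w',y-y'\rangle_{\omega^L}\le\langle w-w',y-y'\rangle_{\omega^L},$$
and their multipliers are $O(1+\kappa)$. For small $d=d(w,w')>0$, use (9), (11) and (13) with $L=\lfloor1/(2d)\rfloor\ge M$. This gives
$$\max_{|j|\le M}|r_j-r_j'|\le C(1+\kappa)\sqrt d .$$
By (17), $|F_\kappa(w)-F_\kappa(w')|\le CM\kappa(1+\kappa)\sqrt d$, which is at most $\eta$ for small $d$. Inequality (16) follows, because
$$J_T(\hat r,w')-V_T(w')\le F_\kappa(w'),\qquad F_\kappa(w)\le J_T(r^0,w)-V_T(w).\qquad∎$$

For the closed loop, define
$$e_t=x_t-x_0^*(w^t),\qquad d_t=d(w^{t+1},\sigma w^t),$$
$$D_t=\max\{D(w^t),D(w^{t+1})\},\qquad\mu_t=d_t+\sqrt{d_tD_t}.$$
A periodic target that is never revised has $d_t=0$. The following theorem is the main result.

**Theorem 9.** *Let Assumptions 1 and 2 hold. There are $C,\varepsilon_0>0$ and $\gamma\in(0,1)$, independent of $T$, with the following property. Let the targets $w^t$ be admissible and $T$-periodic, and suppose that one of the following holds.*

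*(a) $|e_0|\le\varepsilon_0$ and $d_t\le\varepsilon_0$ for all $t$.*

*(b) Case (C) holds and Problem (2) is feasible at $t=0$.*

*Then Problem (2) is feasible at all times, and*
$$|(x_t,u_t)-r_0^*(w^t)|\le C\gamma^t|e_0|+C\sum_{k=0}^{t-1}\gamma^{t-1-k}\big(d_k+\sqrt{d_kD_k}\big). \tag{18}$$

**Proof.** **Part I: Minimizers for small errors.** Write $J_N=|\Psi(z)|^2$ with $z=(\mathbf u,r_0,\dots,r_N)$. Here $\Psi$ stacks the vectors $Q^{1/2}(\hat x_k-x_k^r)$, $R^{1/2}(\mathbf u_k-u_k^r)$ and $P(r_N)^{1/2}(\hat x_N-x^r_N)$. Its first two derivatives are bounded on bounded sets of $(x,z)$.

For $\kappa\in[0,1]$, replace $J_N$ by $\kappa J_N$ in (2). Let $W_\kappa(x,w)$ be the optimal value minus $V_T(w)$. Put $W=W_1$ and $e=x-x_0^*(w)$. By Theorem 7(i) and Assumption 2, every minimizer satisfies
$$\kappa J_N+c\|r-r^*(w)\|^2\le W_\kappa .$$
Since $J_N\ge|x-x_0^r|_Q^2$, it follows that $W\ge c|e|^2$ whenever (2) is feasible.

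Let $|e|\le\varepsilon_1$, a small constant. Then (T1), applied to $r^*(w)$, gives $W_\kappa\le\kappa c_u|e|^2$. So for $\kappa>0$ every minimizer satisfies
$$J_N\le c_u|e|^2,\qquad\|r-r^*(w)\|\le C|e|,\qquad\|y-w\|_\infty\le C_1D(w)+C|e|. \tag{19}$$
For small $\varepsilon_1$, (T2) applies, and in case (N) we have $\|y-w\|_\infty\le\Lambda_0$. Thus $\nabla_{\mathbf u}J_N=0$. By (15) and Lemma 5(b), the triple $(r,w,p)$ is stationary with $p=\frac\kappa2\nabla_rJ_N$. This $p$ is supported in $\{|j|\le N\}$, and $\|p\|\le C\sqrt{J_N}\le\Lambda_0$.

For $\kappa=1$, (19) gives $|(x,\mathbf u_0)-r_0^*(w)|\le C|e|$. For $|e|>\varepsilon_1$ the same bound holds by compactness. It therefore suffices to prove (18) with $|e_t|$ on the left.

**Part II: Decrease for an unrevised target.** Let $\kappa=1$ and $b=|x-x_0^r|$. As in [9,10], we bound the error by $b$. If $|e|\le\varepsilon_1$, then $b$ is small by (19). Since $\mathbf u$ is optimal for $r$, (T1) gives $J_N\le c_ub^2$.

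Compare with $(r^*(w),w,0)$ in (9), taking $s\equiv1$. This gives $\|r-r^*(w)\|\le C\|p\|\le Cb$, and so
$$|e|\le C|x-x_0^r|. \tag{20}$$
In case (C), Lemma 6 needs no bound on $\|y-w\|_\infty$. There (20) holds whenever $b$ is below a fixed constant, with no prior bound on $e$.

By (T3), (20) and $W\le c_u|e|^2$, there is $\gamma_0<1$ such that
$$W(f(x,\mathbf u_0),\sigma w)\le\gamma_0^2\,W(x,w)\qquad\text{if }|e|\le\varepsilon_1. \tag{21}$$

**Part III: Effect of a revision.** Let $w,w'$ be admissible, with errors $|e|,|e'|\le\varepsilon_1$ at the same state $x$. Define $d,D$ as in Theorem 7. We show that, for $N\le L\le1/(2d)$,
$$\Big|\sqrt{W(x,w)}-\sqrt{W(x,w')}\Big|\le C\Big(\sqrt L\,d+\frac{D+|e|+|e'|}{\sqrt L}\Big). \tag{22}$$

Fix $\kappa\in(0,1]$ and take minimizers for the two targets. Let $z,z'$ be the corresponding arguments of $\Psi$, with values $\Psi,\Psi'$. Put $a=\max_{|j|\le N}|r_j-r_j'|$. The input components of $\Psi$ show that $|z-z'|\le C(|\Psi-\Psi'|+a)$. Both gradients with respect to $\mathbf u$ vanish, so for small $\varepsilon_1$,
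$$\begin{aligned}\langle p-p',r-r'\rangle&=\kappa\Psi^\top D\Psi(z)(z-z')+\kappa\Psi'^\top D\Psi(z')(z'-z)\\&\ge\kappa|\Psi-\Psi'|^2-C\kappa\varepsilon_1|z-z'|^2\ \ge\ -C\varepsilon_1a^2 .\end{aligned}$$
Since $a\le\|r-r'\|_{\omega^L}$, this term is absorbed in (12). By (13) and (19), $a$ is then bounded by the right side of (22), uniformly in $\kappa$.

Next, $J_N(x,\mathbf u,r')\ge|\Psi'|^2$. Otherwise $(\mathbf u,r')$ would be feasible by (T2) and would beat the minimizer for $w'$. Hence $|\Psi'|\le|\Psi|+Ca$, and by symmetry $\big||\Psi|-|\Psi'|\big|\le Ca$.

Denote these values by $\Psi_\kappa,\Psi'_\kappa$. The function $\kappa\mapsto W_\kappa$ is concave and Lipschitz, and $W_0=0$. As in (17),
$$W(x,w)=\int_0^1|\Psi_\kappa|^2\,d\kappa,\qquad W(x,w')=\int_0^1|\Psi'_\kappa|^2\,d\kappa .$$
The triangle inequality in $L^2(0,1)$ proves (22).

**Part IV: Proof under (a).** Put $U_t=\sqrt{W(x_t,w^t)}$. Suppose that $U_t\le\varepsilon_2$ and $d_t\le\varepsilon_0$, with both constants small. By Part I, (21) and Theorem 7(iii),
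$$|e_t|\le CU_t,\qquad|x_{t+1}-x_0^*(\sigma w^t)|\le CU_t,\qquad|e_{t+1}|\le C(U_t+\mu_t).$$
All three quantities are thus at most $\varepsilon_1$. Combining (21) and (22) gives
$$U_{t+1}\le\Big(\gamma_0+\frac C{\sqrt L}\Big)U_t+C\Big(\sqrt L\,d_t+\frac{D_t+\mu_t}{\sqrt L}\Big).$$
Fix $L_0\ge N$ such that $\gamma:=\gamma_0+C/\sqrt{L_0}<1$. Require $\varepsilon_0\le1/(2L_0)$ and choose $L$ as in (14). Then
$$U_{t+1}\le\gamma U_t+C\mu_t .$$
For $d_t=0$ this follows directly from (21).

Reduce $\varepsilon_0$ so that $C\mu_t\le(1-\gamma)\varepsilon_2$ and $U_0\le\sqrt{c_u}|e_0|\le\varepsilon_2$. By induction, $U_t\le\varepsilon_2$ for all $t$. Iterating the recursion proves (18).

**Part V: Proof under (b).** Let $(\mathbf u,r)$ be the minimizer at time $t$. Apply Lemma 8 with $r^0=\sigma r$, $w=\sigma w^t$ and $w'=w^{t+1}$.

The candidate in (T3) has fixed slack in the terminal constraint, and the constraints involving $\mathcal Z$ do not depend on the reference. Thus $(\mathbf u^+,\hat r)$ is feasible for all small $\eta$. Replacing $\sigma r$ by $\hat r$ changes $J_N$ by at most $C\eta$. One fixed choice of $\eta$ gives a constant $\bar W$ with
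$$W(x_{t+1},w^{t+1})\le\bar W,$$
whatever the revision. If $d_t\le\varepsilon_\eta$, then (16) also gives
$$W(x_{t+1},w^{t+1})\le W(x_t,w^t)-|x_t-x_0^r|_Q^2+C\eta .$$

By the observation after (20), $|e_t|>\varepsilon_0$ implies $|x_t-x_0^r|_Q^2\ge c_0$ for a constant $c_0>0$. Choose $\eta$ with $C\eta\le c_0/2$. Put $\varepsilon_3=\min\{\varepsilon_\eta,\varepsilon_0\}$ and $\bar t=2+\lceil2\bar W/c_0\rceil$. Since $W\ge0$, any $\bar t$ consecutive steps with $d_k\le\varepsilon_3$ include a time at which $|e_k|\le\varepsilon_0$.

Now fix $t$. Let $t_0-1$ be the last time before $t$ with $d_{t_0-1}>\varepsilon_3$, and let $t_0=0$ if there is none. Use compactness during at most $\bar t$ steps after $t_0$, and Part IV afterwards. This gives
$$|e_t|\le C\gamma^{t-t_0}+C\sum_{k=t_0}^{t-1}\gamma^{t-1-k}\mu_k .$$
If $t_0>0$, then $1\le\mu_{t_0-1}/\varepsilon_3$. If $t_0=0$ and $|e_0|>\varepsilon_0$, then $1\le|e_0|/\varepsilon_0$. In both situations the first term is dominated by the right side of (18). In the remaining situation Part IV applies from time $0$. ∎

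Theorems 7(ii) and 9 also bound the error with respect to the target itself:
$$\limsup_{t\to\infty}|h(x_t,u_t)-w_0^t|\le C\limsup_{t\to\infty}\,(D_t+d_t).$$

Condition (a) restricts revisions only within $1/\varepsilon_0$ steps of the present. Farther away, the target may be replanned arbitrarily as long as it stays admissible. With $d_t\equiv0$, part (b) gives the exponential stability result of [1] under our stronger regularity assumptions, now with rate and overshoot independent of $T$.

### 3.4 Nonperiodic target signals

Let $\mathcal W$ be the set of periodic targets, bounded by $\bar w$, that satisfy (N) for some period. If (C) holds for every $T$, let $\mathcal W$ instead consist of all periodic targets bounded by $\bar w$. In the latter case, every signal on $\mathbb Z$ bounded by $\bar w$ is a pointwise limit of elements of $\mathcal W$.

**Corollary 10.** *Let Assumptions 1 and 2 hold, and let $w$ be a pointwise limit of targets $w^{(k)}\in\mathcal W$.*

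*(i) The trajectories $r^*(w^{(k)})$ converge pointwise to a trajectory $r^*(w)$ in $\mathcal Z_r$ that depends only on $w$. For every reachable periodic trajectory $r'$, of any period, and every finite interval $I$,*
$$\sum_{j\in I}|y^*_j(w)-w_j|^2\le\sum_{j\in I}|y_j'-w_j|^2+C .$$

*(ii) Let the scheme receive admissible $T$-periodic targets $w^t\in\mathcal W$ with $w^t_j=w_{t+j}$ for $-M\le j\le M$, where $M\ge1$. Suppose that condition (b) of Theorem 9 holds, or that $|e_0|\le\varepsilon_0$ and $M\ge1/\varepsilon_0$. Then*
$$\limsup_{t\to\infty}|(x_t,u_t)-r^*_t(w)|\le C/\sqrt M .$$

**Proof.** An element of $\mathcal W$ stays admissible for all multiples of its period. By uniqueness, the minimizer for such a multiple is invariant under the shift by the original period. Hence $r^*$ does not depend on the multiple used.

Any two elements of $\mathcal W$ can therefore be compared in a common period. Theorem 7(iii) and compactness give $|r_0^*(w')-r_0^*(w'')|\le C\sqrt{d(w',w'')}$ on $\mathcal W$. Pointwise convergence implies convergence of every shift in the metric $d$. So the limit $r^*(w)$ exists, is independent of the approximating sequence, and inherits this estimate.

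For the cost inequality, apply (8) to $r^*(w^{(k)})$ and $r'$ in a common period longer than $I$, with $s_j=\varphi(\operatorname{dist}(j,I))$. Both $E$ and the total weight outside $I$ are bounded by a constant. Now let $k\to\infty$.

In (ii) we have $d_t\le1/M$ and $d(w^t,\sigma^tw)\le1/M$. The claim follows from (18) and the estimate just proved. ∎

If (C) holds for every period, take $T=2M+1$ and let $w^t$ repeat the window $w_{t-M},\dots,w_{t+M}$. The unmodified scheme then handles every bounded target with error $O(T^{-1/2})$. Half of the period is spent on past target values, which keeps the point where the window closes away from the present. Without convexity, the window has to be completed to a target that satisfies (N).

## 4 Examples

### 4.1 Systems that satisfy the assumptions

*Linear systems:* Let $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable, and let $h(x,u)=H_xx+H_uu$. Suppose that
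$$\begin{pmatrix}zI-A&-B\\H_x&H_u\end{pmatrix}$$
has full column rank for all $|z|=1$. Assumption 1 follows from the LQR design with small $\alpha$. Assumption 2 follows from the discrete Fourier transform.

If the components of $g$ are convex and some steady state satisfies $g(r^\circ)<0$, then $v_j=r^\circ-r_j$ satisfies (4) with a uniform $\beta$. Thus (C) holds for all $T$. Regularity does not involve $h$, so case (N) also covers these systems with any nonlinear output that satisfies Assumption 2.

*A nonconvex system:* Consider
$$x^+=\tfrac12\sin x+u,\qquad y=x,\qquad\mathcal Z_r=[-2,2]\times[-1,1].$$
Assumption 1 holds with $K=0$, $P=4Q/3$ and small $\alpha$. Assumption 2 holds because $u_j$ is a Lipschitz function of $\Gamma(r)_j$ and $\Gamma(r)_{j+1}$.

Every periodic trajectory has $|x_j|\le3/2$. The choice $v_j^u=-u_j/8$ produces a periodic linearized response with $|v^x_j|\le1/4$. Hence all reachable periodic trajectories are regular with one constant.

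For $T\ge3$, the outputs $(a,1+\frac12\sin a,0,\dots,0)$ are reachable for $a=0$ and for $a=-1$. Their midpoint is not, since $\frac14\sin1<\frac12\sin\frac12$. The convexity assumption of [1] thus fails for every $T\ge3$, while Theorems 7 and 9(a) apply near every reachable periodic output.

### 4.2 The square roots cannot be improved

Consider a first-order lag with an input bound and a rate bound:
$$x^+=\tfrac12x+u,\qquad y=x,\qquad\mathcal Z_r=\{|x|\le3,\ |u|\le\tfrac54,\ |u-\tfrac12x|\le1\}. \tag{23}$$
By Sec. 4.1, Assumptions 1 and 2 hold and (C) holds for all $T$. We take $\bar w=5$.

**Proposition 11.** *System (23) has the following properties.*

*(i) For $0<\tau\le1$ and $0<\varepsilon\le\tau/48$ there are a period $T$ and admissible targets $w,w'$ with $D(w),D(w')\le3\tau$ and $\|w-w'\|_\infty\le\varepsilon$, such that*
$$|x_0^*(w)-x_0^*(w')|\ge\sqrt{\varepsilon\tau}/9 .$$

*(ii) Let $M\ge16$ and fix the initial state. For every deterministic controller that at time $t$ knows the target only up to time $t+M$, there is a signal $w$ bounded by $\bar w$ with*
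$$\limsup_{t\to\infty}|x_t-x_t^*(w)|\ge\frac1{28\sqrt M}.$$

**Proof.** **Part I: Construction.** Let $k\ge2$, $q=k+4^k$ and $T=q+3$. Define a periodic trajectory $\bar x$ as follows.

- Start at $\bar x_0=2$ and apply $u=5/4$ for $k$ steps. This reaches $5/2-2^{-k-1}$.
- Take $4^k$ steps at the rate bound: two increments $-1$, followed by pairs of increments $-1,+1$.
- Close the period with $\bar x_{q+1}=1$ and $\bar x_{q+2}=8/5$.

Each of the first $q$ steps has one active constraint. All other constraints have slack at least $1/20$. In output space, the active constraints have outward normals
$$n_j=\pm(\mathbf e_{j+1}-a_j\mathbf e_j),\qquad0\le j<q,$$
where the $\mathbf e_j$ are unit vectors, $a_j=1/2$ for $j<k$, and $a_j=1$ otherwise.

Put $v_j=2^{-\min\{j,k\}}$ for $0\le j\le q$, and $v_{q+1}=v_{q+2}=0$. The normals span the orthogonal complement of $v$ in the coordinates $0,\dots,q$. Also $2\le\|v\|^2\le7/3$ and $\|v\|_1\le2^{k+1}$.

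The target $w=\bar x+\tau\sum_jn_j$ has projection $\bar x$. Let $w'=w+\xi$, where $\xi\ge0$ is supported in $\{k+1,\dots,q\}$ and $\|\xi\|_1=\tau/3$. Both targets are within peak distance $7\tau/3$ of $\bar x$. Set
$$a=\frac{\langle\xi,v\rangle}{\|v\|^2}\in\Big[\frac{2^{-k}\tau}7,\frac{2^{-k}\tau}6\Big].$$
Since $a\le1/24$, the trajectory $\bar x+av$ is reachable and has the same active constraints.

Write $\xi-av=\sum_jc_jn_j$. Back substitution from index $q$, using $a_j\le1$, gives $|c_j|\le\|\xi-av\|_1\le2\tau/3$. Hence
$$w'-(\bar x+av)=\sum_j(\tau+c_j)n_j$$
has nonnegative coefficients. By convexity, $x^*(w')=\bar x+av$. In particular, $x_0^*(w')-x_0^*(w)=a$.

**Part II: Proof of (i).** Spread $\xi$ evenly, so that $\|\xi\|_\infty=\tau/(3\cdot4^k)$. Choose the smallest $k\ge2$ for which this is at most $\varepsilon$. Then $4^{-k}\ge3\varepsilon/(4\tau)$, and so $a\ge\sqrt{3\varepsilon\tau}/14\ge\sqrt{\varepsilon\tau}/9$.

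**Part III: Proof of (ii).** Take $\tau=1$, $\xi=\mathbf e_q/3$ and $M\le4^k<4M$. Then $a\ge1/(14\sqrt M)$.

Concatenate periods of $w$ and $w'$ in any order. No active constraint links two blocks, so the optimality conditions hold block by block. The optimal reachable trajectory is therefore the corresponding concatenation of $\bar x$ and $\bar x+av$. This holds first for periodic concatenations and then for their limits.

The two kinds of target block differ only at index $q>M$. The controller must thus determine the state at the start of a block without knowing its kind. Choose the blocks successively so that this state misses the optimal one by at least $a/2$. ∎

Part (i) limits every controller that converges for unrevised periodic targets. Let it converge for $w$, and switch to $w'$ at a late multiple of $T$. A single revision of size at most $\varepsilon$ then leaves an error of at least $\sqrt{\varepsilon\tau}/9-o(1)$. The term $\sqrt{d_kD_k}$ in (18) is therefore a property of the tracking problem, and the scheme (2) attains it up to a constant.

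## 5 Conclusion

We have analyzed tracking MPC with a periodic artificial reference for targets that change at every step, with constants that do not depend on the period. Given smooth quadratic terminal ingredients, a stable inverse and a uniform Mangasarian–Fromovitz condition, the closed loop is input-to-state stable with a gain of order $d+\sqrt{dD}$, and the square root is unavoidable. The result is global in the convex case, where it also covers bounded nonperiodic targets if that case applies to all periods. Without convexity it holds for nearly reachable targets, small initial errors, and revisions that are small near the present.

As in [1], we assume an exact model and global minimizers of (2). We have not treated terminal equality constraints or computed the constants. Computing the radius $\rho$ offline, together with the terminal ingredients, is a natural next step.
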